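\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{dsfont}
\usepackage[numbers,compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\it Proof.~}}{\hfill$\diamondsuit$\medskip}
\newcommand{\one}{\mathds{1}}

\title{Stability and diagonal Riccati stability of linear positive systems with delays using a continuation argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a linear system with finitely many constant delays, whose undelayed matrix is Metzler and whose delayed matrices are nonnegative. Its asymptotic stability is known to be equivalent to four algebraic conditions, one of which is the diagonal solvability of a Riccati inequality. We give a one-page proof of all these equivalences that needs no Perron--Frobenius theory, no small-gain theorem and no Kalman--Yakubovich--Popov lemma. Three of the five statements each supply a path of invertible Metzler matrices, and along such a path the solution of a linear equation cannot leave the positive orthant. This yields two positive vectors, from which the diagonal Riccati solutions are written down and checked by one matrix-vector product.
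\end{abstract}

\section{Introduction}

Positive systems model quantities that cannot become negative, such as populations and concentrations \cite{Farina}. Their stability does not depend on the size of discrete delays \cite{Smith,Haddad,AitRami}, and it can be certified by a diagonal Lyapunov--Krasovskii functional. The second fact answers, for this class, a question of Verriest on Riccati stability \cite{Verriest}; see \cite{Humpherys} for general matrices. For one delay, Mason \cite{Mason12} showed that one of the two unknowns of the Riccati inequality can be taken diagonal. Aleksandrov and Mason \cite{AM16} showed that both can. Their result has been extended to distributed delays \cite{Aleksandrov18} and to other cones \cite{ShenLam20,Mason26}.

Briat \cite[Theorem 14]{Briat} gathered these facts, for any finite number of constant delays, into one theorem with five equivalent statements. His proof is brief because it applies exact scaled small-gain theorems in $L_\infty$ and $L_2$. The latter \cite{Colombino} rests on the Kalman--Yakubovich--Popov lemma for positive systems. The simplest alternative known to us combines three separate results: the delay-independence theorem \cite{Haddad,AitRami}, the characterizations of M-matrices \cite[Chapter 6]{Berman}, and the construction in \cite[Theorem 4.1]{AM16}, which is also the one used in \cite{Mason26}.

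We prove the whole theorem directly. Write $M$ for the sum of the system matrices. The proof is shortened by two observations:
\begin{enumerate}[(i)]
  \item Stability with delays, stability without delays and the spectral radius condition each say that some path of Metzler matrices starting at $M$ avoids singular matrices. One argument therefore handles all three.
  \item The Riccati expression is itself a symmetric Metzler matrix. It can be tested on the positive vector that the path has just produced, with no intermediate Lyapunov inequality and no block matrix.
\end{enumerate}
The theorem is not new, and the individual tools are classical and are credited where they appear. The contribution is the proof assembled from them.

\medskip
\noindent\textbf{Outline.} Section \ref{sec:prelim} defines the system and proves two facts about matrices. Section \ref{sec:main} contains the main theorem and compares its proof with earlier ones. Section \ref{sec:other}, which is not needed for that theorem, applies the same facts to time-varying and distributed delays.

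\medskip
\noindent\textbf{Notations.} The relations $>$, $\ge$ and the modulus $|\cdot|$ apply to vectors and matrices entry by entry. We write $R\prec0$ when $R$ is symmetric and negative definite, $\one$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\mathbb{D}^n_{\succ0}$ for the $n\times n$ diagonal matrices with positive diagonal. A real square matrix is Metzler if its off-diagonal entries are nonnegative. A real or complex square matrix is Hurwitz stable if its eigenvalues have negative real parts, and Schur stable if they have moduli less than one.

\section{Preliminaries}\label{sec:prelim}

\subsection{System definition}

We study
\begin{equation}\label{eq:sys}
  \dot x(t)=A_0x(t)+\sum_{i=1}^NA_ix(t-h_i),\qquad t\ge0,
\end{equation}
with $x(t)\in\mathbb{R}^n$, $N\ge1$, constant delays $h_i\ge0$ and a continuous initial function $\phi$ on $[-\max_ih_i,0]$. As in \cite{Briat}, the system is \emph{positive} when $A_0$ is Metzler and $A_1,\ldots,A_N\ge0$. It is \emph{asymptotically stable} when every solution tends to zero and $\sup_{t\ge0}\|x(t)\|$ is bounded by a fixed multiple of $\sup\|\phi\|$. We set
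\[
  B:=\sum_{i=1}^NA_i,\qquad M:=A_0+B.
\]
When $A_0$ is invertible we also set $K:=-BA_0^{-1}$, so that
\begin{equation}\label{eq:factor}
  A_0+zB=(I-zK)A_0,\qquad z\in\mathbb{C}.
\end{equation}

\subsection{Two facts about Metzler matrices}

The first fact is a form of the continuity principle for inverse-positive operators; see \cite{Schroder}.

\begin{proposition}\label{prop:path}
Let $G(r)$, $r\ge0$, be a continuous path of invertible Metzler matrices with $G(r)/r\to-I$ as $r\to\infty$. Then $-G(0)^{-1}\one>0$.
\end{proposition}
\begin{proof}
The vector $u(r):=-G(r)^{-1}\one$ is continuous in $r$, and it is positive for large $r$ because $ru(r)\to\one$. If it is not always positive, there is a largest $r$ at which it is not. There, $u\ge0$ by continuity and $u_j=0$ for some $j$. Row $j$ of $Gu=-\one$ then gives the contradiction $-1=\sum_{k\ne j}G_{jk}u_k\ge0$.
\end{proof}

The second is the usual diagonal dominance argument behind Gershgorin's theorem.

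\begin{proposition}\label{prop:dom}
Let $A$ be Metzler and let $Z$ be a complex matrix of the same size. If $v^T(A+|Z|)<0$ for some $v>0$, then $A+Z$ is Hurwitz stable.
\end{proposition}
\begin{proof}
Let $(A+Z)\xi=s\xi$ with $\Re(s)\ge0$, and choose $c\ge0$ with $A+cI\ge0$. Then
\begin{equation}\label{eq:modulus}
  c|\xi|\le|(s+c)\xi|=|(A+cI+Z)\xi|\le(A+cI+|Z|)|\xi|.
\end{equation}
Hence $v^T(A+|Z|)|\xi|\ge0$, which forces $\xi=0$.
\end{proof}

\section{Stability of linear positive systems with constant discrete delays}\label{sec:main}

Here is the main result of \cite{Briat}, Theorem 14 in the arXiv version.

\begin{theorem}\label{th:main}
Let $A_0$ be Metzler, let $A_1,\ldots,A_N\ge0$, and fix any delays $h_1,\ldots,h_N\ge0$. Then each of the five statements below implies the others:
\begin{enumerate}[(i)]
  \item Asymptotic stability holds for \eqref{eq:sys}.
  \item $M=\sum_{i=0}^NA_i$ is Hurwitz stable.
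  \item $v^TM<0$ for some $v>0$.
  \item For some $P,Q_1,\ldots,Q_N\in\mathbb{D}^n_{\succ0}$,
  \[
    R:=A_0^TP+PA_0+\sum_{i=1}^N\left(Q_i+PA_iQ_i^{-1}A_i^TP\right)\prec0.
  \]
  \item $A_0$ is Hurwitz stable and $K=-BA_0^{-1}$ is Schur stable.
\end{enumerate}
\end{theorem}

\begin{proof}
We pass through the statement
\begin{equation}\label{eq:star}
  M\text{ is invertible},\qquad u:=-M^{-1}\one>0,\qquad v:=-(M^T)^{-1}\one>0.\tag{$*$}
\end{equation}

\noindent\textbf{Each of (i), (ii) and (v) implies \eqref{eq:star}.} Take, respectively,
\[
  G(r)=A_0+\sum_{i=1}^Ne^{-rh_i}A_i-rI,\qquad
  G(r)=M-rI,\qquad
  G(r)=\begin{cases}A_0+(1-r)B,&r\le1,\\ A_0-(r-1)I,&r\ge1.\end{cases}
\]
These are continuous paths of Metzler matrices with $G(0)=M$ and $G(r)/r\to-I$. Under (i) the first is invertible for all $r\ge0$, since $G(r)w=0$ makes $e^{rt}w$ a solution of \eqref{eq:sys}, and this solution tends to zero only if $w=0$. Under (ii) the second is invertible. Under (v) the third is invertible, by \eqref{eq:factor} when $r\le1$ and because $A_0$ is Hurwitz stable when $r\ge1$. Proposition \ref{prop:path}, applied to $G$ and to $G^T$, gives \eqref{eq:star}.

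\medskip
\noindent\textbf{\eqref{eq:star} implies (iii), and (iii) implies (ii) and (v).} The first claim holds because $v^TM=-\one^T$. Under (iii), we have $v^T(A_0+|zB|)\le v^TM<0$ for $|z|\le1$, so $A_0+zB$ is Hurwitz stable by Proposition \ref{prop:dom}. The values $z=1$ and $z=0$ show that $M$ and $A_0$ are Hurwitz stable. By \eqref{eq:factor}, $I-zK$ is invertible for all $|z|\le1$, so $K$ is Schur stable.

\medskip
\noindent\textbf{\eqref{eq:star} implies (iv).} Define $P,Q_i\in\mathbb{D}^n_{\succ0}$ by
\begin{equation}\label{eq:PQ}
  Pu=v,\qquad Q_iu=A_i^Tv+\one/N.
\end{equation}
Then $Q_i^{-1}A_i^Tv\le u$, and so
\[
  Ru=\Big(A_0^Tv+\sum_{i=1}^NQ_iu\Big)+P\Big(A_0u+\sum_{i=1}^NA_iQ_i^{-1}A_i^Tv\Big)
  \le(M^Tv+\one)+PMu=-P\one<0.
\]
The matrix $R$ is symmetric, and it is Metzler because each of its terms is. By Proposition \ref{prop:dom} with $Z=0$ it is Hurwitz stable, hence negative definite.

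\medskip
\noindent\textbf{(iv) implies (i).} Along a solution, consider the standard Lyapunov--Krasovskii functional \cite{Hale}
\[
  V(t):=x(t)^TPx(t)+\sum_{i=1}^N\int_{t-h_i}^tx(\tau)^TQ_ix(\tau)\,d\tau.
\]
Differentiating and completing squares gives, for some $\varepsilon>0$,
\[
  \dot V(t)=x(t)^TRx(t)-\sum_{i=1}^N\big\|Q_i^{1/2}x(t-h_i)-Q_i^{-1/2}A_i^TPx(t)\big\|^2\le-\varepsilon\|x(t)\|^2.
\]
Thus $x(t)^TPx(t)+\varepsilon\int_0^t\|x\|^2\le V(0)$. This bounds $\|x(t)\|$ by a fixed multiple of $\sup\|\phi\|$ and shows that $x$ is square integrable. By \eqref{eq:sys}, so is $\dot x$. The function $\|x\|^2$ and its derivative $2x^T\dot x$ are therefore both integrable, whence $x(t)\to0$.

\medskip
We have closed the three cycles (i) $\Rightarrow$ \eqref{eq:star} $\Rightarrow$ (iv) $\Rightarrow$ (i), (ii) $\Rightarrow$ \eqref{eq:star} $\Rightarrow$ (iii) $\Rightarrow$ (ii) and (v) $\Rightarrow$ \eqref{eq:star} $\Rightarrow$ (iii) $\Rightarrow$ (v). All the statements are therefore equivalent to \eqref{eq:star}.
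\end{proof}

Some comments on the relation with earlier proofs are in order. The three paths replace three results that are normally established one at a time. These are the necessity of (ii) for stability with delays \cite{Smith,Haddad,AitRami}, the existence of a positive vector for a stable Metzler matrix \cite{Berman}, and the criterion (v), which comes from regular splittings \cite{Berman} or, in \cite{Briat}, from a scaling theorem of Stoer and Witzgall. The importance of real characteristic roots for positive delay equations is well known \cite[Chapter 5]{Smith}. Here there is no need to show that a rightmost root exists or is real. We also never use that trajectories, $e^{A_0t}$ or $-A_0^{-1}$ are nonnegative.

The closest earlier proof of (iv) is \cite[Theorem 4.1]{AM16}, for $N=1$. The form of $Q_i$ in \eqref{eq:PQ} comes from there, as does the idea of testing a symmetric Metzler matrix on a positive vector. The choice $Pu=v$ is the classical diagonal Lyapunov matrix \cite{Berman}. The argument of \cite{AM16} starts from a diagonal $P$ with $M^TP+PM\prec0$. It calls on Metzler theory to find a positive vector for this new matrix, calls on it again for a $2n\times2n$ block matrix, and ends with a Schur complement. In the proof above, these stages reduce to the single estimate of $Ru$, for every $N$, and all the unknowns come from the two linear systems in \eqref{eq:star}. The longer route does give more in one respect: it allows any diagonal Lyapunov matrix $P$ of $M$, which Theorem \ref{th:main} does not require.

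\section{Stability of linear positive systems with other delays}\label{sec:other}

\subsection{The time-varying delay case}

Now let the delays in \eqref{eq:sys} be measurable functions $h_i(t)\ge0$, and let $\phi$ be bounded and continuous on $(-\infty,0]$. The next statement is \cite[Theorem 18]{Briat}. Its proof is the familiar comparison argument (see \cite{AitRami,ShenLam15}), with the matrix facts supplied by the preceding sections.

\begin{theorem}
Let $A_0$ be Metzler, let $A_1,\ldots,A_N\ge0$, and suppose that $t-h_i(t)\to\infty$ for each $i$. Then each of the statements below implies the others:
\begin{enumerate}[(i)]
  \item Asymptotic stability holds with the delays $h_i(t)$.
  \item $M$ is Hurwitz stable.
  \item $A_0\lambda+\sum_{i=1}^NA_i\mu_i<0$ for some vectors with $0<\lambda<\mu_i$, $i=1,\ldots,N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (ii), take $u$ from \eqref{eq:star}. Then (iii) holds with $\lambda=u$ and $\mu_i=(1+\varepsilon)u$ for small $\varepsilon>0$. Conversely, (iii) gives $M\lambda<0$, and Proposition \ref{prop:dom} applied to $M^T$ gives (ii).

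For the dynamics, add a constant input $f\ge0$ to the equation. Its solution $y$ is the limit of the successive approximations of
\begin{equation}\label{eq:voc}
  y(t)=e^{A_0t}y(0)+\int_0^te^{A_0(t-\tau)}\Big(f+\sum_{i=1}^NA_iy(\tau-h_i(\tau))\Big)d\tau.
\end{equation}
Since $e^{A_0t}=e^{-ct}e^{(A_0+cI)t}\ge0$ for large $c$, a nonnegative initial function gives $y\ge0$.

If (ii) fails, \eqref{eq:modulus} with $A=M$ and $Z=0$ provides a nonzero $w=|\xi|\ge0$ with $Mw\ge0$. Let $x$ start from $\phi\equiv w$. Then $y=x-w$ solves \eqref{eq:voc} with $f=Mw$, so $x\ge w$ and (i) fails.

If (ii) holds and $|\phi|\le au$ with $a>0$, then $y=au\pm x$ solves \eqref{eq:voc} with $f=a\one$. Hence $|x|\le au$. Let $\ell:=\limsup_{t\to\infty}|x(t)|$, taken entrywise. By Theorem \ref{th:main}, $A_0$ is Hurwitz stable and $K$ is Schur stable, and $-A_0^{-1}=\int_0^\infty e^{A_0t}dt\ge0$ gives $K\ge0$. As $t-h_i(t)\to\infty$, formula \eqref{eq:voc} for $x$, with $f=0$, yields $\ell\le-A_0^{-1}B\ell$. Thus $0\le B\ell\le K^kB\ell$ for all $k\ge1$. Letting $k\to\infty$ gives $B\ell=0$, and then $\ell=0$.
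\end{proof}

\subsection{The distributed delay case}

The Riccati criterion for distributed delays in \cite[Section 7]{Briat} needs one more path. For the converse we use the standard spectral test \cite[Chapter 7]{Hale}: a linear autonomous retarded equation with bounded delays is asymptotically stable if its characteristic matrix is invertible whenever $\Re(s)\ge0$.

\begin{theorem}
Let $A_0$ be Metzler, and let each kernel $A_i(\cdot)$ be nonnegative and integrable on a finite interval $[-h_i,0]$, with integral $\bar A_i$. The system
\[
  \dot x(t)=A_0x(t)+\sum_{i=1}^N\int_{-h_i}^0A_i(\theta)x(t+\theta)\,d\theta
\]
is asymptotically stable if and only if $A_0,\bar A_1,\ldots,\bar A_N$ satisfy the equivalent conditions (ii)--(v) of Theorem \ref{th:main}.
\end{theorem}
\begin{proof}
Set $Z(s):=\sum_i\int_{-h_i}^0e^{s\theta}A_i(\theta)\,d\theta$, so that $|Z(s)|\le Z(0)=\sum_i\bar A_i$ for $\Re(s)\ge0$. If the system is asymptotically stable, it has no nonzero solution $e^{rt}w$ with $r\ge0$. Proposition \ref{prop:path} then applies to the transpose of $G(r)=A_0+Z(r)-rI$ and gives (iii). Conversely, under (iii), Proposition \ref{prop:dom} shows that $A_0+Z(s)$ is Hurwitz stable for $\Re(s)\ge0$. The characteristic matrix $sI-A_0-Z(s)$ is therefore invertible there.
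\end{proof}

\section{Conclusion}

For positive systems with constant discrete delays, the five stability statements of \cite{Briat} follow from one continuation argument, one dominance argument and one completion of squares. The proof also produces the diagonal Riccati solutions from two linear systems of order $n$. We have not treated the difference, coupled and neutral equations or the performance bounds of \cite{Briat}. Finding suitable paths for those problems would be a natural next step.

\begin{thebibliography}{99}

\bibitem{Farina}
L.~Farina and S.~Rinaldi. \emph{Positive Linear Systems: Theory and Applications}. Wiley, 2000.

\bibitem{Smith}
H.~L. Smith. \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.

\bibitem{Haddad}
W.~M. Haddad and V.~Chellaboina. Stability theory for nonnegative and compartmental dynamical systems with time delay. \emph{Systems \& Control Letters}, 51(5):355--361, 2004.

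\bibitem{AitRami}
M.~Ait Rami. Stability analysis and synthesis for linear positive systems with time-varying delays. In \emph{Positive Systems (POSTA 2009)}, pages 205--216. Springer, 2009.

\bibitem{Verriest}
E.~I. Verriest. Riccati stability. In V.~D. Blondel and A.~Megretski, editors, \emph{Unsolved Problems in Mathematical Systems and Control Theory}, pages 49--53. Princeton University Press, 2004.

\bibitem{Humpherys}
J.~Humpherys. Riccati stability without auxiliary matrices. arXiv:2609.06275, 2026.

\bibitem{Mason12}
O.~Mason. Diagonal Riccati stability and positive time-delay systems. \emph{Systems \& Control Letters}, 61(1):6--10, 2012.

\bibitem{AM16}
A.~Aleksandrov and O.~Mason. Diagonal Riccati stability and applications. \emph{Linear Algebra and its Applications}, 492:38--51, 2016. Numbering as in arXiv:1502.04928.

\bibitem{Aleksandrov18}
A.~Yu. Aleksandrov. Construction of the Lyapunov--Krasovskii functionals for some classes of positive delay systems. \emph{Siberian Mathematical Journal}, 59(5):753--762, 2018.

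\bibitem{ShenLam20}
J.~Shen and J.~Lam. On the algebraic Riccati inequality arising in cone-preserving time-delay systems. \emph{Automatica}, 113:108820, 2020.

\bibitem{Mason26}
O.~Mason. A note on diffusive solutions of the Lyapunov and Riccati inequalities for quasi-monotone (QM) mappings on cones. arXiv:2602.17828, 2026.

\bibitem{Briat}
C.~Briat. Stability and performance analysis of linear positive systems with delays using input-output methods. \emph{International Journal of Control}, 91(7):1669--1692, 2018. Numbering as in arXiv:1703.00405.

\bibitem{Colombino}
M.~Colombino and R.~S. Smith. A convex characterization of robust stability for positive and positively dominated linear systems. \emph{IEEE Transactions on Automatic Control}, 61(7):1965--1971, 2016.

\bibitem{Berman}
A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{Schroder}
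J.~Schr\"oder. \emph{Operator Inequalities}. Academic Press, 1980.

\bibitem{Hale}
J.~K. Hale and S.~M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{ShenLam15}
J.~Shen and J.~Lam. $\ell_\infty$/$L_\infty$-gain analysis for positive linear systems with unbounded time-varying delays. \emph{IEEE Transactions on Automatic Control}, 60(3):857--862, 2015.

\end{thebibliography}

\end{document}
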